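\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Lattice Codes from One Congruence for\\ Gaussian Two-Way Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the full-duplex Gaussian two-way relay channel with no direct
link, and give a short, elementary proof of the achievable rate region of
Ghasemi-Goojani and Behroozi for all powers, gains and noise variances. Each
source sends a grid point in a ball, and one random linear congruence lets
the relay identify the sum of the two points. No shaping lattice, dither,
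lattice goodness theorem or typicality argument is used. The region contains
two time-sharing envelopes whose duty cycles generally differ, and we supply
the step showing that both are attained at once. The region is within
0.2654 bit of the cut-set bound for each user, within 0.1674 bit for the user
with the stronger uplink, and within 0.3347 bit in sum rate. Switching to time
division at low signal-to-noise ratio lowers the last two figures to 0.161 and
0.329 bit.
\end{abstract}

\section{Introduction}

In a two-way relay channel, two nodes that cannot hear each other exchange
messages with the help of a third. Each node knows what it has sent, so the
relay does not need both messages: the sum of the two codewords is enough.
This paper concerns the full-duplex Gaussian two-way relay channel (GTRC),
where the main task is to find large codebooks whose sum can be decoded in
noise.

For equal powers, Wilson, Narayanan, Pfister and Sprintson \cite{Wilson}
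obtained the rate $\frac12\log(\frac12+\mathrm{SNR})$, which is also a case
of the compute-and-forward theorem of Nazer and Gastpar \cite{NG}. Nam, Chung
and Lee \cite{NCL} treated unequal powers with a chain of three nested lattices
and came within $\frac12$ bit of the cut-set bound. Ghasemi-Goojani and
Behroozi \cite[Theorem 5]{GB} replaced the two uplink rates of \cite{NCL} by
their time-sharing envelopes, which reduces the gap to about 0.27 bit.

The proofs in \cite{NCL,GB} rest on the existence of lattice chains that are
good for both covering and coding, and on an error analysis for dithered
modulo-lattice channels \cite{NCL2}. Ordentlich and Erez \cite{OE} simplified
this foundation by replacing covering with mean-squared quantization; see also
\cite{QFH}. On that route one still constructs a chain with two goodness
properties and proves that the dither has concentrated norm. A second route,
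due to Lim, Feng, Pastore, Nazer and Gastpar \cite{Lim,Pastore}, goes through
nested linear codes. The proof in \cite{Lim} uses joint typicality encoding, a
Markov lemma for linear codes, and a passage from finite fields to the integers
and then to the reals. The construction closest to ours is the second
equal-power scheme of \cite[Section VII]{Wilson}, which intersects two
translates of one lattice with a ball. Its analysis uses Blichfeldt's
principle, the Minkowski--Hlawka theorem and minimum angle decoding.

Here we prove the region of \cite{GB} (Theorem \ref{thm:main}) by choosing the
transmitted points \emph{before} the code. They are independent and uniform on
the grid points of two balls, so Chebyshev's inequality locates their sum in a
small ball. One random linear form modulo a prime singles out the sum in that
ball. Only then do we obtain codebooks, by conditioning on blocks of points on
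which the form is constant. Thus we never have to show that a random code is
well shaped, or that its codewords behave like independent ones. Apart from
elementary probability and calculus, the achievability proof uses only
Bertrand's postulate.

The ingredients have known origins. Applying the same linear map at two
terminals in order to recover a sum is the idea of K\"orner and Marton
\cite{KM}. Fixing a hash value to turn a source code with side information into
a channel code is a known point-to-point device \cite{RR,MM}. Averaging over
mod-$p$ lattices is as in Loeliger \cite{Loeliger}, and scaling the output
before lattice decoding is as in Erez and Zamir \cite{EZ}. The downlink is the
usual random code for receivers with side information \cite{Oech,NCL}. Our
contribution is the short uplink proof that results from combining these
ideas, together with a convexity argument, absent from \cite{GB}, showing that
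the two envelopes can be reached simultaneously.

Section \ref{sec:prelim} gives the model and two facts about balls. Section
\ref{sec:codes} proves the rate region, and Section \ref{sec:outer} bounds its
distance from the cut-set bound. Section \ref{sec:disc} compares the statements
with those of \cite{GB}, and Section \ref{sec:concl} concludes.

\section{Preliminaries: Lattices and Channel Model}\label{sec:prelim}

\subsection{Notations and Channel Model}

Bold letters denote vectors in $\mathbb{R}^n$, and $\log$ has base 2. We write
\[
[x]^+=\max(x,0),\qquad C(x)=\tfrac12\log(1+x),\qquad \kappa=\frac1{2\ln2},\qquad
\B(\bs y,r)=\{\bs x:\|\bs x-\bs y\|\le r\sqrt n\}.
\]

In each channel use, the relay and nodes 1 and 2 receive
\[
Y_R=X_1+\sqrt g\,X_2+Z_R,\qquad Y_i=X_R+Z_i\quad(i=1,2).
\]
The noises are independent, white, centered and Gaussian, with variances
$N_R,N_1,N_2$. Each source has average power at most $P$, and the relay at most
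$P_R$. All six parameters are arbitrary positive numbers. The messages are
independent and uniform, the relay input depends only on past values of $Y_R$,
and each node decodes from its received sequence and its own message. A rate
pair is \emph{achievable} if there are codes with rates arbitrarily close to it
and arbitrarily small average error probability.

Put
\[
s_1=\frac P{N_R},\qquad s_2=\frac{gP}{N_R},\qquad S=s_1+s_2,\qquad
\theta_1=\frac{s_1}S=\frac1{g+1},\qquad\theta_2=\frac{s_2}S=\frac g{g+1}.
\]
With $\bs U_1=\bs X_1/\sqrt{N_R}$ and $\bs U_2=\sqrt g\,\bs X_2/\sqrt{N_R}$, the
uplink becomes
\begin{equation}\label{eq:mac}
\bs Y=\bs T+\bs Z,\qquad\bs T=\bs U_1+\bs U_2,
\end{equation}
where $\bs Z$ is standard Gaussian and independent of the inputs. The power
constraints hold if $\bs U_i\in\B(\bs0,\sqrt{s_i})$.

\begin{defn}[Computable rates]
A pair $(R_1,R_2)$ is \emph{computable with powers} $(a_1,a_2)$ if, for every
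$\epsilon>0$ and all large $n$, there are finite sets
$\cC_i\subset\B(\bs0,\sqrt{a_i})$ with $|\cC_i|\ge2^{n(R_i-\epsilon)}$ such that
$\bs T$ can be decoded from $\bs Y$ with error probability at most $\epsilon$
when the $\bs U_i$ are independent and uniform on the $\cC_i$.
\end{defn}

The computable quadruples $(a_1,a_2,R_1,R_2)$ form a convex set containing the
origin. This is time sharing: concatenate codes of lengths
$\lfloor\lambda n\rfloor$ and $\lfloor(1-\lambda)n\rfloor$, and pad with a zero
if necessary.

\begin{defn}[Envelope]
For $0<\theta<1$, let $f_\theta(s)=[\frac12\log(\theta+s)]^+$. Its least concave
majorant on $[0,\infty)$, called the upper convex envelope in \cite{GB}, is
denoted by $F_\theta=\mathrm{u.c.e}\{f_\theta\}$.
\end{defn}

Let $t=t(\theta)\in(1,e)$ be the solution of $t(1-\ln t)=\theta$. It is unique
and decreases with $\theta$. The tangent to $\frac12\log(\theta+s)$ at
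$s=t-\theta$ is the line $\kappa s/t$ through the origin, and $f_\theta(0)=0$.
Therefore
\begin{equation}\label{eq:env}
F_\theta(s)=\begin{cases}\kappa s/t,&0\le s\le t-\theta,\\
\frac12\log(\theta+s),&s\ge t-\theta.\end{cases}
\end{equation}
Equivalently, for $s>0$,
\begin{equation}\label{eq:duty}
F_\theta(s)=\lambda f_\theta(s/\lambda),\qquad
\lambda=\min\Big(1,\frac s{t-\theta}\Big).
\end{equation}

\subsection{Lattice Points in Balls}

We need two standard facts.

\begin{lem}\label{lem:count}
Let $0<\delta<r$ and $c=\mathrm{Vol}(\B(\bs0,1))/\delta^n$. For every $\bs y$,
\[
c\,(r-\delta)^n\le|\delta\Z^n\cap\B(\bs y,r)|\le c\,(r+\delta)^n.
\]
\end{lem}
\begin{IEEEproof}
The cubes of side $\delta$ centered at the points being counted have disjoint
interiors and diameter $\delta\sqrt n$. Their union contains
$\B(\bs y,r-\delta)$ and is contained in $\B(\bs y,r+\delta)$.
\end{IEEEproof}

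\begin{lem}\label{lem:ball}
Fix $a_1,a_2\ge0$, put $\alpha=\frac{a_1+a_2}{1+a_1+a_2}$, and fix
$\rho>\sqrt\alpha$. In \eqref{eq:mac}, let the $\bs U_i\in\B(\bs0,\sqrt{a_i})$
be independent, with laws invariant under permutations and sign changes of the
coordinates. Then $\Pr\{\bs T\notin\B(\alpha\bs Y,\rho)\}\to0$ as
$n\to\infty$.
\end{lem}
\begin{IEEEproof}
By symmetry, $\mathbb E[\bs U_i\bs U_i^{\mathsf T}]=c_i\bs I$ with $c_i\le a_i$.
So the inner product of any two of $\bs U_1,\bs U_2,\bs Z$ has second moment
$O(n)$, and is $o(n)$ in probability by Chebyshev's inequality. Also
$\|\bs Z\|^2/n\to1$ in probability. Since
$\bs T-\alpha\bs Y=(1-\alpha)(\bs U_1+\bs U_2)-\alpha\bs Z$, expanding the
square gives, in probability,
\[
\tfrac1n\|\bs T-\alpha\bs Y\|^2\le(1-\alpha)^2(a_1+a_2)+\alpha^2+o(1)=\alpha+o(1).
\]
The claim follows because $\rho^2>\alpha$.
\end{IEEEproof}

\section{Lattice Codes from One Congruence}\label{sec:codes}

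\subsection{Relay Strategy}

\subsubsection{Decoding the sum}

For $a,b\ge0$, not both zero, let
\[
\varphi(a,b)=\left[\frac12\log\left(\frac a{a+b}+a\right)\right]^+.
\]
These are the uplink rates of \cite{NCL}.

\begin{thm}\label{thm:sum}
For $a_1,a_2\ge0$, not both zero, the pair
$(R_1,R_2)=(\varphi(a_1,a_2),\varphi(a_2,a_1))$ is computable with powers
$(a_1,a_2)$.
\end{thm}
\begin{IEEEproof}
With $\alpha$ as in Lemma \ref{lem:ball}, we have
$R_i=[\log\sqrt{a_i/\alpha}\,]^+$. Fix $\epsilon>0$ and put
$M_i=\lceil2^{n(R_i-\epsilon)}\rceil$. Choose $\rho>\sqrt\alpha$ and
$0<\delta<\rho$, not depending on $n$, such that
$(\sqrt{a_i}-\delta)/(\rho+\delta)>2^{R_i-\epsilon}$ whenever $R_i>0$. Let
\[
\cA_i=\delta\Z^n\cap\B(\bs0,\sqrt{a_i}),\qquad
L=\max_{\bs y}|\delta\Z^n\cap\B(\bs y,\rho)|.
\]
By Bertrand's postulate there is a prime $p$ with $nL\le p\le2nL$. Then
\begin{equation}\label{eq:left}
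\frac{p\,(M_i-1)}{|\cA_i|}\to0\qquad(i=1,2).
\end{equation}
Indeed, if $R_i=0$ the numerator is zero, and otherwise Lemma \ref{lem:count}
bounds the ratio by
$2n\big(2^{R_i-\epsilon}(\rho+\delta)/(\sqrt{a_i}-\delta)\big)^n$.

\emph{Decoding with a hint.} Draw $\bs U_1\in\cA_1$, $\bs U_2\in\cA_2$ and
$\bs\omega\in\mathbb F_p^n$ uniformly, independently of each other and of the
noise. Define the additive map
\[
h:\delta\Z^n\to\mathbb F_p,\qquad
h(\delta\bs k)=\langle\bs\omega,\bs k\rangle\bmod p.
\]
Suppose that the relay knows $h$ and is told the hint $h(\bs T)$. It outputs the
grid point nearest to $\alpha\bs Y$ with that value of $h$, breaking ties by a
fixed rule. Condition on $\bs U_1,\bs U_2,\bs Z$, and suppose that
$\bs T\in\B(\alpha\bs Y,\rho)$. An error then requires $h(\bs v-\bs T)=0$ for
one of the fewer than $L$ other grid points $\bs v$ in this ball. The integer
vector $(\bs v-\bs T)/\delta$ is nonzero, and for large $n$ its entries are at
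most $2\rho\sqrt n/\delta<p$ in absolute value. It is therefore nonzero modulo
$p$, and $h(\bs v-\bs T)=0$ has probability $1/p$. By Lemma \ref{lem:ball}, the
overall error probability is at most $o(1)+L/p=o(1)$.

\emph{Removing the hint.} For each $\bs\omega$, cut each of the $p$ level sets of
$h$ in $\cA_i$ into blocks of exactly $M_i$ points, with at most $M_i-1$ points
left over in each level set. By \eqref{eq:left}, with probability tending to
one neither $\bs U_1$ nor $\bs U_2$ is left over. Given this event, the error
probability is still $o(1)$. By averaging, there are a value of $\bs\omega$ and
blocks $\cC_1,\cC_2$ such that the error probability is $o(1)$ given this value
and given $\bs U_1\in\cC_1$, $\bs U_2\in\cC_2$. Under this conditioning the
$\bs U_i$ are uniform on the $\cC_i$, and they remain independent of each other
and of the noise. Moreover, the hint $h(\bs T)=h(\bs U_1)+h(\bs U_2)$ is now a
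constant, which we build into the decoder.
\end{IEEEproof}

\subsubsection{Time sharing}

The duty cycle in \eqref{eq:duty} depends on the user. We place the shorter
burst inside the longer one.

\begin{thm}\label{thm:env}
The pair $(F_{\theta_1}(s_1),F_{\theta_2}(s_2))$ is computable with powers
$(s_1,s_2)$.
\end{thm}
\begin{IEEEproof}
By \eqref{eq:duty}, $F_{\theta_i}(s_i)=\lambda_if_{\theta_i}(a_i)$, where
$0<\lambda_i\le1$ and $a_i=s_i/\lambda_i$. By symmetry, assume
$\lambda_1\le\lambda_2$. Apply Theorem \ref{thm:sum} with powers $(a_1,a_2)$ for
a fraction $\lambda_1$ of the time and with powers $(0,a_2)$ for a fraction
$\lambda_2-\lambda_1$, and stay silent otherwise. The average powers are
$(s_1,s_2)$.

Let $\bar a=\lambda_1a_1/\lambda_2$. Then $\bar a\le a_1$ and
$\bar a/(\bar a+a_2)=\theta_1$. Hence $a_1/(a_1+a_2)\ge\theta_1$, and user 1 has
rate
\[
\lambda_1\varphi(a_1,a_2)\ge\lambda_1f_{\theta_1}(a_1).
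\]
The function
$x\mapsto\varphi(a_2,x)=[\frac12\log a_2+\frac12\log(1+\frac1{a_2+x})]^+$ is
convex, because $\ln(1+1/u)$ has second derivative $u^{-2}-(u+1)^{-2}>0$. So
user 2 has rate
\[
\lambda_1\varphi(a_2,a_1)+(\lambda_2-\lambda_1)\varphi(a_2,0)
\ge\lambda_2\varphi(a_2,\bar a)=\lambda_2f_{\theta_2}(a_2),
\]
as required.
\end{IEEEproof}

\subsection{Broadcast Phase}

\begin{lem}\label{lem:bc}
Let $(R_1,R_2)$ be nonnegative and computable with powers $(s_1,s_2)$. If
$R_1\le C(P_R/N_2)$ and $R_2\le C(P_R/N_1)$, then $(R_1,R_2)$ is achievable.
\end{lem}
\begin{IEEEproof}
Fix $\epsilon>0$ and take uplink codebooks with error probability at most
$\epsilon$. We may assume $|\cC_i|=M_i=\lceil2^{n(R_i-\epsilon)}\rceil$, since
passing to independent uniformly random subsets of these sizes preserves the
mean error probability. Give each $\bs v\in\cC_1+\cC_2$ an independent codeword
$\bs X_R(\bs v)$, uniform on the solid ball $\B(\bs0,\sqrt{P_R})$. The relay
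sends the codeword of its estimate, or $\bs0$ if the estimate has none. At a cost
of $\epsilon$ in error probability, we analyze the system in which it always
sends $\bs X_R(\bs T)$.

Consider node 2, with the downlink rescaled so that $N_2=1$. Let
$\alpha=P_R/(1+P_R)$. Since $\sqrt{P_R/\alpha}\ge2^{R_1}$, we can fix
$\rho>\sqrt\alpha$ with $\sqrt{P_R}/\rho>2^{R_1-\epsilon}$. Node 2 knows
$\bs U_2$ and looks for a unique $\bs u\in\cC_1$ with
$\bs X_R(\bs u+\bs U_2)\in\B(\alpha\bs Y_2,\rho)$. The true point passes this
test with probability tending to one, by Lemma \ref{lem:ball} with powers
$(P_R,0)$. Given the messages, the codeword of any other candidate is
independent of $\bs Y_2$. Comparing volumes, the probability that some other
candidate passes is at most $(M_1-1)(\rho/\sqrt{P_R})^n\to0$.

The same argument applies to node 1 with the same random codebook. So for large
$n$ some fixed codebook has total error probability at most $2\epsilon$.
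Finally, send $K$ message pairs in $K+1$ blocks, with the relay one block behind
the sources. The error probability is at most $2K\epsilon$, and the rates are
multiplied by $K/(K+1)$. Let $\epsilon\to0$ and then $K\to\infty$.
\end{IEEEproof}

We have reached the main result, which is Theorem 5 of \cite{GB}.

\begin{thm}\label{thm:main}
For the GTRC, every nonnegative pair satisfying
\begin{align*}
R_1&\le\min\left(\mathrm{u.c.e}\left\{\left[\frac12\log\left(\frac1{g+1}
+\frac P{N_R}\right)\right]^+\right\},\ \frac12\log\left(1+\frac{P_R}{N_2}\right)\right),\\
R_2&\le\min\left(\mathrm{u.c.e}\left\{\left[\frac12\log\left(\frac g{g+1}
+\frac{gP}{N_R}\right)\right]^+\right\},\ \frac12\log\left(1+\frac{P_R}{N_1}\right)\right)
\end{align*}
is achievable, where the envelopes are taken in $P/N_R$ with $g$ fixed.
\end{thm}
\begin{IEEEproof}
Taking the envelope commutes with rescaling the variable, so the two envelopes
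are $F_{\theta_1}(s_1)$ and $F_{\theta_2}(s_2)$. Lowering the rates preserves
computability. Apply Theorem \ref{thm:env} and Lemma \ref{lem:bc}.
\end{IEEEproof}

\section{Outer Bound}\label{sec:outer}

The cut-set bound \cite[eq.~(3)]{NCL} states that every achievable pair
satisfies $R_i\le\bar R_i$, where
\[
\bar R_1=\min\big(C(s_1),C(P_R/N_2)\big),\qquad
\bar R_2=\min\big(C(s_2),C(P_R/N_1)\big).
\]
The \emph{gaps} of a pair are $d_i=\bar R_i-R_i$. Suppose that $R_i$ is the
minimum of an uplink rate $G_i\le C(s_i)$ and the corresponding downlink
capacity. The downlink term is the same in $R_i$ and $\bar R_i$, so
\begin{equation}\label{eq:gap}
d_i\le C(s_i)-G_i.
\end{equation}

\begin{cor}
The corner point of the region in Theorem \ref{thm:main} has $d_i\le C(1/s_i)$.
In particular, both gaps vanish as $s_1,s_2\to\infty$.
\end{cor}
\begin{IEEEproof}
Use \eqref{eq:gap} and $F_\theta(s)\ge\frac12\log s$.
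\end{IEEEproof}

\subsection{Calculating the gap}

With $t=t(\theta)$, define
\[
\gamma(\theta)=\frac{1-\theta}t=\ln t-1+\frac1t.
\]

\begin{lem}\label{lem:gamma}
For $0<\theta<1$ we have
$\max_{s\ge0}\big(C(s)-F_\theta(s)\big)=\kappa\gamma(\theta)$. The function
$\gamma$ is decreasing, concave and less than $1/e$.
\end{lem}
\begin{IEEEproof}
We use \eqref{eq:env}. For $s\le t-\theta$, the tangent to $\ln$ at $t$ gives
$\ln(1+s)\le s/t+\gamma(\theta)$, with equality at $s=t-1$. For $s\ge t-\theta$,
\[
\ln\frac{1+s}{\theta+s}\le\frac{1-\theta}{\theta+s}\le\gamma(\theta).
\]
Next, $d\theta/dt=-\ln t$ gives
\begin{equation}\label{eq:der}
\gamma'(\theta)=-\frac{t-1}{t^2\ln t}=-\int_1^2t^{-u}\,du.
\end{equation}
This is negative, and it decreases with $\theta$ because $t$ does. Finally,
$t\to e$ and $\gamma\to1/e$ as $\theta\to0$.
\end{IEEEproof}

Evaluating $t(1-\ln t)$ at the endpoints shows that
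$2.1555<t(\frac12)<2.1556$. The numerical values that we need are
\begin{equation}\label{eq:num}
\kappa/e<0.2654,\qquad0.1673<\kappa\gamma(\tfrac12)<0.16733,\qquad
\kappa\ln\tfrac54<0.161.
\end{equation}
Call user $i$ \emph{stronger} if $\theta_i\ge\frac12$. Thus user 2 is stronger
when $g\ge1$.

\begin{thm}\label{thm:gap}
For all channel parameters, the corner point of the region in Theorem
\ref{thm:main} has gap less than $0.2654$ bit for each user and less than
$0.1674$ bit for a stronger user. Moreover, $d_1+d_2<0.3347$ bit.
\end{thm}
\begin{IEEEproof}
By \eqref{eq:gap} and Lemma \ref{lem:gamma},
$d_i\le\kappa\gamma(\theta_i)<\kappa/e$, and $d_i\le\kappa\gamma(\frac12)$ for
a stronger user. Since $\theta_1+\theta_2=1$, concavity gives
$d_1+d_2\le2\kappa\gamma(\frac12)$. Now use \eqref{eq:num}.
\end{IEEEproof}

The last two constants appear in \cite{GB} truncated to 0.167 and 0.334. To
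cover those figures as printed, we let the users take turns at low SNR. That
decoding both messages is preferable in this regime was noted in \cite{Wilson}.

\begin{thm}\label{thm:gap2}
For all channel parameters, some achievable pair has gap less than $0.2654$ bit
for each user, gap less than $0.161$ bit for a stronger user, and
$d_1+d_2<0.329$ bit.
\end{thm}
\begin{IEEEproof}
\emph{Case I: $S\ge3$.} Take the corner point of Theorem \ref{thm:main}, and let
$\theta=\min(\theta_1,\theta_2)$. The user with share $\theta$ has gap at most
$\kappa\gamma(\theta)<\kappa/e$. A stronger user has uplink rate at least
$\frac12\log((1-\theta)(1+S))$, and hence gap at most
\[
\kappa\ln\left(1+\frac\theta{(1-\theta)(1+S)}\right)
\le\kappa\ln\left(1+\frac\theta2\right)\le\kappa\ln\frac54.
\]
For $\theta\le\frac12$ we have $t>2$. By \eqref{eq:der}, the derivative of
$\gamma(\theta)+\ln(1+\theta/2)$ is then at least $\frac25-\frac1{4\ln2}>0$. So
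$d_1+d_2\le\kappa\gamma(\frac12)+\kappa\ln\frac54<0.329$.

\emph{Case II: $S<3$.} Let user $i$ transmit alone, with power $S$, for a
fraction $\theta_i$ of the time. By Theorem \ref{thm:sum}, the rates
$G_i=\theta_iC(S)$ are computable with powers $(s_1,s_2)$. Lemma \ref{lem:bc}
and \eqref{eq:gap} give an achievable pair with
\begin{align*}
d_i/\kappa&\le\ln(1+\theta_iS)-\theta_i\ln(1+S)\le\ln(1+3\theta_i)-\theta_i\ln4\\
&\le\ln\tfrac54+\left(\ln4-\tfrac65\right)\left(\tfrac12-\theta_i\right).
\end{align*}
The second inequality holds because its left side increases with $S$. The third
bounds a concave function of $\theta_i$ by its tangent at $\frac12$. Since
$0<\ln4-\frac65<0.19$, the last expression is less than $1/e$, and it is at most
$\ln\frac54$ for a stronger user. Adding the two bounds gives
$d_1+d_2\le2\kappa\ln\frac54<0.322$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

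In \cite{GB}, time sharing is applied to each user's rate separately. With
$t_i=t(\theta_i)$, the duty cycles in \eqref{eq:duty} are
\[
\lambda_i=\min\left(1,\ S\,\frac{1-\ln t_i}{\ln t_i}\right).
\]
For $g\ne1$ they differ unless both equal one, so a common on--off schedule does
not reach both envelopes. Unequal schedules change the ratio of the received
powers, on which both rates depend. Theorem \ref{thm:env} shows that this change
harms neither user.

The constants of Theorem \ref{thm:gap} cannot be replaced by 0.167 and 0.334 for
the region of Theorem \ref{thm:main} itself. Take $g=1$, $P_R=P$,
$N_1=N_2=N_R$ and $P/N_R=t(\frac12)-1$. By the equality case in Lemma
\ref{lem:gamma}, both gaps equal $\kappa\gamma(\frac12)>0.1673$. This
equal-power constant also arises for the dirty multiple access channel
\cite{PZEK}. As statements about the capacity region, all the figures of
\cite{GB} (0.2654, 0.2658, 0.167 and 0.334) follow from Theorem \ref{thm:gap2}.

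The codebooks of Theorem \ref{thm:sum} are subsets of two cosets of the lattice
$\ker h$, and the relay performs nearest-point decoding in the sum of these
cosets. They are not nested lattice codes, and we do not derive the error
exponents that appear as intermediate steps in \cite{NCL,GB}. Neither is needed
for the rate region. We also do not revisit the baseline ``scheme 1'' of
\cite{GB}, which is an application of \cite{NG} and plays no part in the gap
results.

\section{Conclusion}\label{sec:concl}

For the full-duplex GTRC without a direct link, the rate region of \cite{GB}
follows from a count of grid points in balls, Chebyshev's inequality and one
random congruence. Nested bursts attain both time-sharing envelopes at once. The
resulting gap to the cut-set bound is less than $1/(2e\ln2)<0.2654$ bit per user
for all channel parameters.

\end{document}
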